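\documentclass[final,times,authoryear,1p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Existence of Simultaneous Route and Departure
Choice Dynamic User Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Han, Friesz and Yao that the
\textit{generalized Vickrey model} (GVM) has a \textit{simultaneous
route-and-departure choice dynamic user equilibrium} (SRDC-DUE), with no
\textit{a priori} bound on path flows. One application of the
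Kakutani--Fan--Glicksberg theorem produces capped departure rates together
with their network loading, and one inequality shows that the cap can be
dropped. The proof needs no continuity theorem for the path delay operator,
no discretization and no limit of approximate equilibria. The original
argument takes the time horizon to be large enough; we make this requirement
explicit and show that it cannot be omitted. The same inequality gives the
companion theorem for general delay operators, where continuity must be
understood along weakly convergent sequences: an example shows that norm
continuity is not enough.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A \textit{dynamic user equilibrium} (DUE) is a time-varying traffic pattern in
which every traveler bears the least cost available for his or her trip. In
the \textit{simultaneous route-and-departure choice} (SRDC) model of
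\citet{Friesz1993}, travelers select a path and a starting time, and only the
number of trips between each origin and destination is prescribed.

\citet{HFY}, referred to below as HFY, study existence for this model without
assuming a bound on departure rates. Their main result has two forms:
\begin{enumerate}
\item existence when the network is loaded by the \textit{generalized Vickrey
model} (GVM), which is their Theorem 5.7; and
\item existence for any continuous delay operator that respects
\textit{first-in-first-out} (FIFO) and finite exit capacities, which is their
Theorem 5.6.
\end{enumerate}
We prove these as Theorems \ref{gvm} and \ref{general}, for the same networks,
demands and cost functions. No result of HFY is used.

\subsection{Unbounded departure rates and the time horizon}

The feasible departure rates form an unbounded subset of $\mathcal L^2$, so
fixed point theorems do not apply to them directly. HFY solve a sequence of
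finite-dimensional variational inequalities, bound the solutions uniformly,
and take a weak limit. For the Lighthill--Whitham--Richards model, \citet{BH}
derive a bound on equilibrium rates and carry out a fixed point argument among
bounded rates. \citet{GH} prove existence when a cap on the rates is part of
the model, and note that in the setting of HFY a large cap excludes no
equilibrium.

We borrow the cap from these works. We also borrow, from HFY and \citet{BH},
the observation that a high departure rate forces the cost to rise. What has
to be shown is that a solution of the capped problem solves the uncapped one.
Our simplification is to examine a single place, the short interval preceding
a cheapest departure. One inequality shows that this interval is almost
cheapest and is not filled to the cap, so anyone paying more could move there
(Lemma \ref{room}).

Such an interval exists unless the first instant of the horizon is the only
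cheapest time. HFY meet the same obstacle in Part 3 of their proof and set it
aside by taking the horizon large enough. We state this requirement as
condition (H). It holds at every equilibrium, and it holds for all feasible
flows on long horizons under the usual arrival penalties (Proposition
\ref{long}). With no such requirement the theorem is false (Example
\ref{ex1}).

\subsection{The role of the path delay operator}

The standard route to existence first solves the network loading problem for
arbitrary departure rates, and then proves that the path delays depend
continuously on those rates. This is the route of \citet{ZM}, \citet{MW},
\citet{BH} and HFY, and of \citet{CCL} for general inflows. The continuity
proof is a substantial part of the work, because paths interact through shared
arcs.

We bypass it by making the cumulative vehicle counts unknowns of the fixed
point problem. Only the explicit formula for a single link then has to be
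continuous. Fixed point arguments on arc flows have been used before when the
network inflow is prescribed; see \citet{GHM}.

In the theorem for general operators, continuity is a hypothesis. HFY state it
for the $\mathcal L^2$ norm, but in Part 4 of their proof they apply it to a
uniformly bounded sequence that is only known to converge weakly. We assume it
in the form in which it is applied. Under norm continuity alone that theorem
fails, even with (H) (Example \ref{ex2}). This issue does not affect the
theorem for the GVM.

\subsection{Organization}

Section \ref{prel} lists the textbook results we use. Sections \ref{due} and
\ref{dnl} describe the equilibrium problem and the network loading. Section
\ref{exist} contains the existence results and the two examples. The whole
proof of the main result, Theorem \ref{gvm}, consists of Lemma \ref{link},
Lemma \ref{room} and the fixed point argument of Section \ref{mainsec}.

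\section{Mathematical preliminaries}\label{prel}

Fix a horizon $[t_0,t_f]$. Let $C(\R)$ be the space of continuous functions on
$\R$, with uniform convergence on compact sets. It is locally convex and
metrizable.

\begin{definition}\textbf{(Count)}
A \textit{count} is a continuous nondecreasing function on $\R$ that vanishes
on $(-\infty,t_0]$. The set of $K$-Lipschitz counts is denoted by
$\mathcal C_K$.
\end{definition}

\noindent\textbf{Fact 1.} (Arzel\`a--Ascoli) $\mathcal C_K$ is a compact
convex subset of $C(\R)$. A sequence in $\mathcal C_K$ that converges
pointwise converges in $C(\R)$.

\medskip\noindent\textbf{Fact 2.} If $f_n\to f$ and $g_n\to g$ in $C(\R)$,
then $f_n\circ g_n\to f\circ g$ in $C(\R)$.

\medskip\noindent\textbf{Fact 3.} A bounded closed convex subset of a
separable Hilbert space is compact and metrizable in the weak topology. If
$f_n\to f$ in norm and $g_n\rightharpoonup g$ weakly, then
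$\langle f_n,g_n\rangle\to\langle f,g\rangle$.

\begin{theorem}[\citealp{Fan,Glicksberg}]\label{kfg}
Let $X$ be a nonempty compact convex subset of a Hausdorff locally convex
space. Let $\Gamma$ assign to each $x\in X$ a nonempty convex set
$\Gamma(x)\subset X$, and suppose that its graph is closed in $X\times X$.
Then $x\in\Gamma(x)$ for some $x\in X$.
\end{theorem}

\section{Continuous-time dynamic user equilibrium}\label{due}

Consider a finite directed graph with arc set $A$ and a set $\cW$ of
origin-destination (O-D) pairs. Pair $(i,j)$ has a demand $Q_{ij}>0$ and a
nonempty set $\cP_{ij}$ of paths, none of which repeats an arc. Let $\cP$ be
the set of all these paths, and let
$E=(\mathcal L^2[t_0,t_f])^{|\cP|}$ with its usual inner product. The feasible
departure rates form the set
\[
\Lambda=\Big\{h\in E:\ h\ge0,\quad
\sum_{p\in\cP_{ij}}\int_{t_0}^{t_f}h_p(t)\,dt=Q_{ij}
\quad\forall(i,j)\in\cW\Big\}.
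\]
Under $h\in\Lambda$, a traveler who starts along $p\in\cP_{ij}$ at time $t$
arrives at a time $\tau_p(t,h)$ and incurs the \textit{effective delay}
\begin{equation}\label{cost}
\Psi_p(t,h)=\phi_{ij}(t)+\psi_{ij}\big(\tau_p(t,h)\big).
\end{equation}
Travel time plus a penalty $\mathcal F$ for missing a target time $T_A$ is the
case $\phi_{ij}(t)=-t$, $\psi_{ij}(t)=t+\mathcal F(t-T_A)$. We omit the
argument $h$ when it is clear. The least cost for pair $(i,j)$ is
\begin{equation}\label{v}
v_{ij}=\inf\big\{\Psi_p(t):\ p\in\cP_{ij},\ t_0<t\le t_f\big\}.
\end{equation}

\begin{definition}\textbf{(Dynamic user equilibrium)}
A vector $h\in\Lambda$ is a DUE if, for every $(i,j)\in\cW$,
\begin{equation}\label{eq}
h_p(t)>0\ \Longrightarrow\ \Psi_p(t,h)=v_{ij}
\qquad\text{for all }p\in\cP_{ij}\text{ and almost all }t.
\end{equation}
\end{definition}

A DUE satisfies Definition 3.1 of HFY. It also solves the variational
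inequality of \citet{Friesz1993}, since
$\langle\Psi(\cdot,h),h\rangle=\sum v_{ij}Q_{ij}
\le\langle\Psi(\cdot,h),g\rangle$ for all $g\in\Lambda$.

The following are the two assumptions of HFY.

\medskip\noindent\textbf{A1.} The functions $\phi_{ij}$ are decreasing and
$L$-Lipschitz. The functions $\psi_{ij}$ are continuous, and there is
$\Delta>0$ such that $\psi_{ij}(t)-\psi_{ij}(s)\ge\Delta(t-s)$ for $s\le t$.

\medskip\noindent\textbf{A2.} Traffic obeys FIFO and leaves each arc at a rate
of at most $M^{max}<\infty$. We use this, as HFY do, in the form
\begin{equation}\label{cap}
\int_s^t h_p\ \le\ M^{max}\big(\tau_p(t,h)-\tau_p(s,h)\big),
\qquad t_0\le s\le t\le t_f .
\end{equation}

Since arrivals may occur after $t_f$, we regard $\phi_{ij}$ and $\psi_{ij}$ as
defined on $\R$. Functions given on a compact interval can be extended
linearly so that A1 still holds. With $c=\Delta/M^{max}$, A1 and (\ref{cap})
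give
\begin{equation}\label{key}
\Psi_p(t)-\Psi_p(s)\ \ge\ c\int_s^t h_p-L(t-s),
\qquad t_0\le s\le t\le t_f .
\end{equation}

Finally, for a given flow and O-D pair, the horizon begins early enough if the
following holds.

\medskip\noindent\textbf{(H)} For some $t_1\in(t_0,t_f]$, the infimum in
(\ref{v}) is unchanged when $t$ is restricted to $[t_1,t_f]$.

\medskip\noindent When the costs are continuous in $t$, as in the GVM, (H)
says exactly that \textit{$t_0$ is not the only cheapest departure time}.
Every DUE satisfies (H) for every pair, because the value $v_{ij}$ is then
taken on a set of positive measure.

\section{The dynamic network loading}\label{dnl}

\subsection{The generalized Vickrey model}

A link in the model of \citet{Vickrey} has a free flow time $T\ge0$ and a
point queue served at a rate $M\in(0,\infty)$. In the closed form of
\citet{GVM}, which defines the GVM, a vehicle entering at time $t$ leaves at
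time
\begin{equation}\label{tau}
\tau(t)=T+\frac{U(t)}{M}+\max_{s\le t}\Big\{s-\frac{U(s)}{M}\Big\},
\end{equation}
where $U$ is the count of entering vehicles.

\begin{lemma}\label{link}
Let $U$ be a count and define $\tau$ by (\ref{tau}).
\begin{itemize}
\item[(a)] The function $\tau$ is continuous and nondecreasing, and
$\tau(t)\ge t+T$ with equality for $t\le t_0$. The map $U\mapsto\tau$ is
continuous in the topology of $C(\R)$.
\item[(b)] If $V$ and $U-V$ are counts, exactly one function $W$ on $\R$
satisfies $W\circ\tau=V$, and $W\in\mathcal C_M$.
\end{itemize}
\end{lemma}

\begin{proof}
The maximum in (\ref{tau}) is continuous and nondecreasing in $t$. It is at
least $t-U(t)/M$, with equality for $t\le t_0$. Changing $U$ by at most
$\varepsilon$ on $[t_0,t]$ changes $\tau$ by at most $2\varepsilon/M$ there.
This proves (a), and shows that $\tau$ maps $\R$ onto $\R$. Since the maximum
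is nondecreasing, for $s\le t$ we have
\[
0\le V(t)-V(s)\le U(t)-U(s)\le M\big(\tau(t)-\tau(s)\big).
\]
Hence $W(\tau(t))=V(t)$ defines $W$ unambiguously on $\R$, and $W$ is
nondecreasing and $M$-Lipschitz. It vanishes up to $\tau(t_0)\ge t_0$.
\end{proof}

\subsection{The network model}\label{net}

Arc $a$ has parameters $T_a$ and $M_a$, and $M^{max}=\max_aM_a$. For
$h\in\Lambda$, extended by zero outside the horizon, put
$U_p^0(t)=\int_{-\infty}^t h_p$. For a path $p=(a_1,\dots,a_{m(p)})$ and
$1\le k\le m(p)$, a count $U_p^k$ will represent the vehicles of $p$ that have
completed $k$ arcs.

Any $h\in\Lambda$ and \textit{any} family of counts $U=(U_p^k)_{p,\,k\ge1}$
determine costs, as follows. The entering count $U_a$ of arc $a$ is the sum of
$U_p^{k-1}$ over all $(p,k)$ such that $a$ is the $k$th arc of $p$. Formula
(\ref{tau}) gives its exit time function $\tau_a$. Then
\begin{equation}\label{path}
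\tau_p=\tau_{a_{m(p)}}\circ\dots\circ\tau_{a_1},\qquad
\Psi_p[h,U]=\phi_{ij}+\psi_{ij}\circ\tau_p\qquad(p\in\cP_{ij}).
\end{equation}
The family $U$ is a \textit{loading} of $h$ if it satisfies the FIFO equations
\begin{equation}\label{fifo}
U_p^k\circ\tau_{a_k}=U_p^{k-1}\qquad\forall p\in\cP,\quad 1\le k\le m(p).
\end{equation}
In that case $\Psi[h,U]$ is the effective delay $\Psi(\cdot,h)$ of the GVM.
Every loading satisfies (\ref{cap}), because
$U_p^{m(p)}\circ\tau_p=U_p^0$ by (\ref{fifo}), and $U_p^{m(p)}$ is
$M^{max}$-Lipschitz by Lemma \ref{link}(b).

\begin{remark}
This is the loading of HFY in integrated form. Their exit count is
$W_a(\theta)=\min_{s\le\theta-T_a}\{U_a(s)+M_a(\theta-T_a-s)\}$. At
$\theta=\tau_a(t)$, the terms with $s\le t$ have minimum $U_a(t)$ by
(\ref{tau}), and the other terms are no smaller. So $W_a\circ\tau_a=U_a$. They
split the exit rate among paths by the rule
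$w_a^p(\tau_a(t))=w_a(\tau_a(t))\,u_a^p(t)/u_a(t)$, where $u$ and $w$ denote
entry and exit rates. Multiplying by $\tau_a'$ and integrating gives
(\ref{fifo}), and differentiating (\ref{fifo}) recovers the rule at almost
every exit time.

If all $T_a$ are positive, the loading is unique. Indeed, two loadings that
agree up to time $r$ have the same $\tau_a$ up to $r$, so by (\ref{fifo}) they
agree up to $r+\min_aT_a$. The proof below uses neither uniqueness nor
positivity, and it constructs the one loading that it needs.
\end{remark}

\section{Existence of the DUE}\label{exist}

Fix a constant
\[
K>\max\Big\{\frac Lc,\ M^{max},\ \max_{(i,j)}\frac{Q_{ij}}{t_f-t_0}\Big\}
\]
and give $\Lambda_K=\{h\in\Lambda:\ h_p\le K\ \ \forall p\}$ the weak
topology. This set is nonempty and convex, and by Fact 3 it is compact and
metrizable. The capped best responses to costs $f\in E$ form the set
\[
B(f)=\big\{g\in\Lambda_K:\ \langle f,g\rangle\le\langle f,g'\rangle
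\quad\forall g'\in\Lambda_K\big\}.
\]
It is nonempty and convex, and Fact 3 gives
\begin{equation}\label{closed}
f_n\to f\text{ in }E,\quad g_n\in B(f_n),\quad g_n\rightharpoonup g
\quad\Longrightarrow\quad g\in B(f).
\end{equation}

\subsection{Removal of the cap}

\begin{lemma}\label{room}
Suppose that costs $\Psi\in E$ and a flow $h\in B(\Psi)$ satisfy (\ref{key}).
Then the equilibrium condition (\ref{eq}) holds for each O-D pair that
satisfies (H).
\end{lemma}

\begin{proof}
Fix such a pair $(i,j)$, write $v=v_{ij}$, and let $0<\delta<t_1-t_0$. Since
$cK>L$, (H) provides $q\in\cP_{ij}$ and $t^*\in[t_1,t_f]$ with
$\Psi_q(t^*)<v+(cK-L)\delta$. By (\ref{key}), every $s$ in
$J=[t^*-\delta,t^*]\subset(t_0,t_f]$ satisfies
\begin{equation}\label{one}
\big(\Psi_q(s)-v\big)+c\int_s^{t^*}h_q\ <\ cK\delta .
\end{equation}
Both terms on the left are nonnegative. Hence $J$ is cheap and has room to
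spare:
\[
\Psi_q<v+cK\delta\ \text{ on }J,\qquad r=\int_J(K-h_q)>0 .
\]
Move a fraction $\varepsilon=\min\{1,r/Q_{ij}\}$ of the pair's travelers into
that room. That is, obtain $g$ from $h$ by multiplying $h_p$ by
$1-\varepsilon$ for all $p\in\cP_{ij}$, and then adding
$(\varepsilon Q_{ij}/r)(K-h_q)\mathbf 1_J$ to component $q$. Then
$g\in\Lambda_K$, so
\[
0\le\langle\Psi,g-h\rangle\le\varepsilon\Big(Q_{ij}(v+cK\delta)
-\sum_{p\in\cP_{ij}}\int_{t_0}^{t_f}\Psi_p\,h_p\Big).
\]
Thus $\sum_{p\in\cP_{ij}}\int(\Psi_p-v)h_p\le cKQ_{ij}\delta$. The integrands
are nonnegative and $\delta$ is arbitrarily small, so they vanish almost
everywhere.
\end{proof}

\subsection{Existence with the generalized Vickrey model}\label{mainsec}

\begin{theorem}\label{gvm}\textbf{(Existence of DUE with the GVM)}
Assume A1. On any horizon there is $h^*\in\Lambda$, with a loading, such that
each O-D pair either satisfies the equilibrium condition (\ref{eq}) or has
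$t_0$ as its only cheapest departure time. In particular, if the horizon is
large enough that feasible flows satisfy (H), then a DUE exists.
\end{theorem}

\begin{proof}
We proceed in three parts.

\medskip\noindent\textbf{Part 1.} Let $X=\Lambda_K\times(\mathcal C_K)^N$,
where $N=\sum_pm(p)$. By Facts 1 and 3, $X$ is nonempty, convex, compact and
metrizable. For $(h,U)\in X$, form $\tau_a$ and $\Psi[h,U]$ as in Section
\ref{net}. Let $\Gamma(h,U)$ be the set of all $(g,W)\in X$ such that
\begin{equation}\label{gamma}
g\in B\big(\Psi[h,U]\big),\qquad
W_p^k\circ\tau_{a_k}=U_p^{k-1}\quad\forall p,k .
\end{equation}
By Lemma \ref{link}(b) and $K>M^{max}$, the second condition determines
exactly one $W\in(\mathcal C_K)^N$. Hence $\Gamma(h,U)$ is nonempty and
convex.

\medskip\noindent\textbf{Part 2.} Consider a sequence in the graph of $\Gamma$
that converges in $X\times X$. Weak convergence of $h$ makes the counts
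$U_p^0$ converge pointwise, hence in $C(\R)$. So the $U_a$ converge, and by
Lemma \ref{link}(a) the $\tau_a$ converge too. By Fact 2, the equations in
(\ref{gamma}) pass to the limit, and the costs (\ref{path}) converge uniformly
on $[t_0,t_f]$. By (\ref{closed}), the inclusion in (\ref{gamma}) also passes
to the limit. The graph is therefore closed.

\medskip\noindent\textbf{Part 3.} Theorem \ref{kfg} gives
$(h^*,U^*)\in\Gamma(h^*,U^*)$. The equations in (\ref{gamma}) now say that
$U^*$ is a loading of $h^*$, so (\ref{cap}) and (\ref{key}) hold. The
inclusion says that $h^*\in B(\Psi(\cdot,h^*))$. Lemma \ref{room} completes
the proof.
\end{proof}

\subsection{Existence with a general delay operator}

\begin{theorem}\label{general}\textbf{(Existence of DUE)}
Let an effective delay operator of the form (\ref{cost}) satisfy A1 and A2,
and let feasible flows satisfy (H). Assume that
$\Psi(\cdot,h_n)\to\Psi(\cdot,h)$ in $E$ whenever a uniformly bounded sequence
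$h_n\in\Lambda$ converges weakly to $h$. Then a DUE exists.
\end{theorem}

\begin{proof}
By (\ref{closed}), the map $h\mapsto B(\Psi(\cdot,h))$ on $\Lambda_K$ has a
closed graph. It has a fixed point by Theorem \ref{kfg}, and this point is a
DUE by Lemma \ref{room}.
\end{proof}

\subsection{The horizon and continuity hypotheses}

The existence proofs are complete. We now say how large a horizon suffices for
the GVM, a point that HFY leave unspecified. Let $Q=\sum Q_{ij}$, let $T_{ij}$
be the least free flow time of a path in $\cP_{ij}$, and let
$\Psi^0_{ij}(t)=\phi_{ij}(t)+\psi_{ij}(t+T_{ij})$ be the least cost of
departing at time $t$ on an empty network.

\begin{proposition}\label{long}
Assume A1. In the GVM, pair $(i,j)$ satisfies (H) for every $h\in\Lambda$ and
every loading of $h$, provided that
\begin{equation}\label{meas}
\operatorname{meas}\big\{t\in(t_0,t_f]:\ \Psi^0_{ij}(t)\le\Psi^0_{ij}(t_0)\big\}
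\ >\ \sum_{a\in A}\frac{Q}{M_a}.
\end{equation}
For fixed $t_f$, this holds for all sufficiently early $t_0$ if $\Psi^0_{ij}$
is nonincreasing on some half-line $(-\infty,b]$, or if
$\Psi^0_{ij}(t)\to\infty$ as $t\to-\infty$.
\end{proposition}

\begin{proof}
Let $Z_a=\{t:\tau_a(t)>t+T_a\}$, an open subset of $(t_0,\infty)$. On a
component $(\alpha,\beta)$ of $Z_a$, the maximum in (\ref{tau}) is not
attained at $s=t$, so it is constant. Therefore
\[
t-\alpha<\tau_a(t)-\tau_a(\alpha)=\big(U_a(t)-U_a(\alpha)\big)/M_a,
\qquad\alpha<t<\beta .
\]
Since $U_a\le Q$ by (\ref{fifo}), summing over components gives
$\operatorname{meas}Z_a\le Q/M_a$.

Let $p=(a_1,\dots,a_m)\in\cP_{ij}$ have free flow time $T_{ij}$. The set in
(\ref{meas}) is large enough to contain a time $t$ with
$t+T_{a_1}+\dots+T_{a_{k-1}}\notin Z_{a_k}$ for every $k$. A traveler who
starts along $p$ at this time meets no queue. Hence
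$\Psi_p(t)=\Psi^0_{ij}(t)\le\Psi^0_{ij}(t_0)\le\Psi_q(t_0)$ for all
$q\in\cP_{ij}$, which proves (H). In both of the final cases, the left side of
(\ref{meas}) tends to infinity as $t_0\to-\infty$.
\end{proof}

\begin{remark}
For travel time plus a penalty,
$\Psi^0_{ij}(t)=T_{ij}+\mathcal F(t+T_{ij}-T_A)$. Thus, under A1, the GVM has
a DUE on every horizon that starts early enough whenever $\mathcal F$ is
nonincreasing for early arrivals. This includes a zero penalty for earliness.
The proposition also covers the piecewise linear costs in Remark 5.5 of HFY,
and costs with $\phi_{ij}+\psi_{ij}\to\infty$ as assumed by \citet{BH}.
\end{remark}

The next two examples show that neither of the points we have made explicit
can be left out. The first adapts to the GVM an example with flow-independent
costs from \citet{GH}. Both exclude even a flow whose cost is constant, but
not necessarily minimal, at the departure times in use.

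\begin{example}\label{ex1}\textbf{(A1 alone is not enough)}
Take one GVM link, $\phi(t)=-t$ and $\psi(t)=2t$. A constant may be added to
make costs positive. Given $h\in\Lambda$, let $t'$ be the last time at which
the entering count is zero. Then $\Psi(t)\ge t+2T$, with equality at $t'$. If
$\Psi=v$ almost everywhere on $\{h>0\}$, continuity gives $v=t'+2T$. But every
departure after $t'$ costs more than this. So no DUE exists on any horizon.
\end{example}

\begin{example}\label{ex2}\textbf{(Norm continuity is not enough)}
Take one path, demand $1$, horizon $[0,1]$, $\phi(t)=-t$ and $\psi(t)=t$.
\citet{Alspach} constructed a map $S$ of
$\Lambda_2=\{h:\ 0\le h\le2,\ \int h=1\}$ into itself that is nonexpansive in
$\mathcal L^1$ and has no fixed point. The $\mathcal L^1$ and $\mathcal L^2$
topologies agree on $\Lambda_2$. Let $\Pi$ be the nearest-point projection of
$\mathcal L^2$ onto $\Lambda_2$. Then $G=S\circ\Pi:\Lambda\to\Lambda_2$ is norm
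continuous and has no fixed point. Define
\[
\tau(t,h)=t+1+\frac12\int_0^t(h-Gh),\qquad\text{so that}\qquad
\Psi(t,h)=1+\frac12\int_0^t(h-Gh).
\]
This operator is positive and norm continuous. It satisfies (\ref{cap}) with
$M^{max}=2$ because $Gh\le2$, and it satisfies (H) because
$\Psi(1,h)=\Psi(0,h)$.

Suppose that $\Psi(\cdot,h)$ is almost everywhere constant on $\{h>0\}$. Its
derivative then vanishes almost everywhere on that set, so $h=Gh$ there. Both
functions are nonnegative with integral $1$, so $h=Gh$ almost everywhere on
$[0,1]$, a contradiction. A longer horizon $[0,\ell]$ does not help: transport
$G$ by $h(t)\mapsto h(t/\ell)/\ell$ and use the same formulas. The operator is
artificial, but Theorem 5.6 of HFY is asserted for arbitrary link dynamics.
\end{example}

We close by recovering the bound of Proposition 5.9 of HFY. It shows that the
fixed point construction misses no equilibrium.

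\begin{proposition}
Under A1 and A2, every DUE satisfies $h_p\le LM^{max}/\Delta$ almost
everywhere. In the GVM, the DUEs with their loadings are exactly the fixed
points of $\Gamma$ at which all pairs satisfy (H).
\end{proposition}

\begin{proof}
By (\ref{key}), the function $\Psi_p(t)+Lt-c\int_{t_0}^th_p$ is nondecreasing.
So $\Psi_p'$ exists and $\Psi_p'\ge ch_p-L$ almost everywhere. Also
$\Psi_p'=0$ almost everywhere on the level set $\{\Psi_p=v_{ij}\}$. With
(\ref{eq}), this gives $h_p\le L/c<K$. A DUE thus lies in $\Lambda_K$, and it
minimizes $\langle\Psi(\cdot,h),\cdot\rangle$ there. Together with its loading
it is therefore a fixed point of $\Gamma$, and it satisfies (H). The converse
is Part 3 of the proof of Theorem \ref{gvm}.
\end{proof}

\section{Conclusion}

Existence of an SRDC-DUE for the generalized Vickrey model, without
\textit{a priori} bounds on departure rates, follows from two observations:
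\begin{enumerate}
\item the FIFO equations and the capped best response are closed conditions on
one compact convex set, so a single fixed point solves both; and
\item there is unused room just before a cheapest departure, so the cap keeps
nobody from the least cost.
\end{enumerate}
The second observation uses only (\ref{key}) and (H). The first uses only the
properties of a link stated in Lemma \ref{link}, so the proof applies to any
other link model that has them.

\end{document}
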